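# Differential Temporal Difference Learning Without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential TD-learning approximates the value function of a Markov chain by fitting its gradient. The convergence theorem of Devraj, Kontoyiannis and Meyn for the ∇-LSTD algorithm requires products of Jacobians of the dynamics to be absolutely summable in mean, and it gives no rate. We remove this contraction hypothesis. A new algorithm, which uses the same data and extrapolates in the discount factor, converges from every initial state, uniformly over discount factors $\beta\in[0,1]$. For chains with a continuous transition density and strong drift, its error after $T$ steps is $T^{-1/2+o(1)}$, in every dimension and whatever the Lyapunov exponent. On such models ∇-LSTD can diverge. Lower bounds show that the algorithm has the minimax exponent on two classes of models. Finally, when the invariant measure has a density, we obtain consistency without observing any Jacobians.

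## 1 Introduction

Many methods of reinforcement learning and stochastic control use a value function only through its gradient. Differential TD-learning [1] estimates this gradient directly, from one trajectory of a Markov chain on $\mathbb R^\ell$,
$$X(t+1)=a(X(t),N(t+1)),\qquad t\ge0,$$
driven by i.i.d. disturbances. Besides the states, the learner observes the Jacobians $A(t)=D_xa(X(t-1),N(t))$. Their product $S(t)=A(t)\cdots A(1)$, with $S(0)=I$, is the derivative of $X(t)$ with respect to $X(0)$.

Existing theory requires $S(t)$ to decay. However, noise can make a value function smooth even when $S(t)$ grows exponentially. This paper asks how well the gradient can be learned in that case.

### 1.1 Value functions and their gradients

Let $P$ be the transition kernel, $\pi$ its invariant probability measure, and $c$ a cost function. Define
$$h_\beta=\sum_{t\ge0}\beta^t\,[P^tc-\pi(c)],\qquad 0\le\beta\le1 .$$
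For $\beta<1$ this is the discounted-cost value function up to a constant, and $h_1$ is the relative value function. Given basis functions $\psi=(\psi_1,\dots,\psi_d)$, with $\ell\times d$ gradient matrix $\nabla\psi$, the goal is to estimate
$$\theta^*_\beta=\arg\min_\theta\ \pi\big(|\nabla\psi\,\theta-\nabla h_\beta|^2\big).$$

### 1.2 Differential TD-learning and related work

The main theorem of Devraj, Kontoyiannis and Meyn [1, Prop. 3.5] states that a stationary realization of ∇-LSTD converges almost surely to $\theta^*_\beta$ under Assumptions A1–A3 below. Assumption A3.1 is the contraction hypothesis. The companion paper [2] verifies A3.2 for chains with a smooth density and a Donsker–Varadhan drift, but it does not verify A3.1. Later work treats contractive Bellman operators for value gradients [3], and relative TD-learning for discount factors near one [4].

Growing Jacobian products are well known in the sensitivity analysis of chaotic systems. Truncating them is the ensemble method of Lea, Allen and Haine [5], whose slow convergence is studied in [6]. Faster methods use uniform hyperbolicity [7], or differentiate a known noise density [8]. For products of importance weights, Hu and Wager [9] prove that truncation attains a polynomial minimax rate. Our rate for general chains is an analogue of theirs.

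Our approach studies a power series in $\beta$, a version of Ruelle's susceptibility function [10]. The poles of such functions have been examined numerically [11]. Stable continuation of a meromorphic function from noisy data goes back to Miller [12], and Lemma 3.4 is a variant of that idea.

### 1.3 Summary of contributions

(i) The contraction hypothesis and stationarity are removed from the convergence theorem of [1], and convergence becomes uniform in $\beta\in[0,1]$ (Theorem 3.1). The only additional knowledge the algorithm needs is a bound on the Jacobian.

(ii) In the setting of [2], with fourth moments and no part of A3 assumed, the error is $T^{-1/2+o(1)}$ (Theorem 3.2).

(iii) Suppose that second moments of $S(t)$ grow at most like $\kappa^{2t}$, that $\nabla P^tc$ decays like $\rho^t$, and that $\beta\kappa>1$. The minimax errors for general chains and for chains with a square-integrable transition density are, respectively,
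$$T^{-\frac12+\frac{\log\beta\kappa}{2\log(\kappa/\rho)}+o(1)}\qquad\text{and}\qquad T^{-\frac12+\frac{\log\beta\kappa+o(1)}{\log\log T}} .$$
One algorithm attains both, without knowing $\rho$ or the class (Theorem 3.5).

(iv) The need for Jacobians is named in [1] as the main limitation of the method. When $\pi$ has a density, consistency is possible without them (Theorem 4.1).

A change of algorithm is necessary for these results. Section 5 gives models covered by (ii) on which ∇-LSTD diverges. It also gives models satisfying A1–A3 on which ∇-LSTD is slower than any prescribed power of $T$.

Section 2 collects assumptions and representations. Sections 3 and 4 treat learning with and without Jacobians, Section 5 contains the example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Representations and Continuation

### 2.1 Markovian model and assumptions

We write $|\cdot|$ for the Euclidean or operator norm, and $C$ for constants that may change from line to line. Fix a continuous $v:\mathbb R^\ell\to[1,\infty)$. Let $L^v_\infty$ be the space of functions with $\|f\|_v=\sup|f|/v<\infty$.

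As in [1], we assume throughout that $c$ and $\psi$ are $C^1$, that $c^2,|\nabla c|^2,|\nabla\psi|^2\in L^v_\infty$, and that $M=\pi(\nabla\psi^\top\nabla\psi)$ is invertible. For a vector field $g$, put
$$Qg(x)=\mathsf E_x[A(1)^\top g(X(1))],\qquad\text{so that}\qquad Q^tg(x)=\mathsf E_x[S(t)^\top g(X(t))].$$
The first three assumptions are those of [1].

**Assumption A1.** We have $\pi(v)<\infty$, and there are $b_0<\infty$ and $\rho_0\in(0,1)$ with $|P^tf(x)-\pi(f)|\le b_0\rho_0^t\|f\|_v\,v(x)$ for all $f\in L_\infty^v$, $x$ and $t$.

**Assumption A2.** The disturbances are independent of $X(0)$, the map $a$ is $C^1$ in $x$, and $|D_xa|\le L<\infty$.

**Assumption A3.**

- **A3.1.** For all $C^1$ functions $f,g$ with $f^2,g^2,|\nabla f|^2,|\nabla g|^2\in L^v_\infty$,
$$\sum_{t\ge0}\mathsf E_\pi\big|\nabla f(X(t))^\top S(t)\nabla g(X(0))\big|<\infty .$$
- **A3.2.** For some $B<\infty$ and $\rho\in(0,1)$, we have $|Q^t\nabla c|\le B\rho^t\sqrt v$ for all $t$.

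None of our upper bounds uses A3.1. Assumption A3.2 concerns only the mean of $S(t)^\top\nabla c(X(t))$, and it ensures that $\nabla h_\beta$ exists.

Rates require a moment bound, in which $\kappa$ may be arbitrarily large.

**Assumption A4.** For some $\kappa>1$ and $B<\infty$, we have $|\nabla\psi|^4\le Bv$ and
$$\mathsf E_x\big|\nabla\psi(x)^\top S(k)^\top\nabla c(X(k))\big|^2\le B\kappa^{2k}v(x)\qquad\text{for all }x,k.$$

Assumption A1 gives $P^kv\le Cv$. Hence, under A1 and A2, Assumption A4 holds for every $\kappa>1$ with $\kappa\ge L$ as soon as $|\nabla c|^4,|\nabla\psi|^4\in L^v_\infty$.

Either of the following conditions will give a nearly parametric rate.

**Assumption A5.** For some $t_0\ge1$, the kernel $P^{t_0}$ has a Lebesgue density $\xi(x,y)$ that is continuous in $x$. Moreover, $Pv(x)/v(x)\to0$ as $|x|\to\infty$.

**Assumption A6.** For $\pi$-a.e. $x$ we have $P(x,dy)=\zeta(x,y)\pi(dy)$, where $\iint\zeta^2\,d\pi\,d\pi<\infty$.

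The standing hypotheses of [2] imply A1, A2 and A5, since their drift condition gives $Pv/v\le e^{b-\delta W}$ for a function $W$ with compact sublevel sets.

### 2.2 The generating function

Define
$$b_k=\pi(\nabla\psi^\top Q^k\nabla c)\in\mathbb R^d,\qquad F(z)=\sum_{k\ge0}b_kz^k .$$
Let $\mathcal B$ be the Banach space of continuous $g:\mathbb R^\ell\to\mathbb C^\ell$ with finite norm $\sup|g|/\sqrt v$. The next lemma is contained in [1]. We include a proof to show that A3.1 is not needed.

**Lemma 2.1.** *Under A1 and A2, the operator $Q$ is bounded on $\mathcal B$ and $\nabla P^tc=Q^t\nabla c$. If A3.2 also holds, then $|b_k|\le C\rho^k$ and, for $\beta\in[0,1]$,*
$$\nabla h_\beta=\sum_{t\ge0}\beta^tQ^t\nabla c,\qquad \theta^*_\beta=M^{-1}F(\beta).$$

*Proof.* For $g\in\mathcal B$, the variable $S(t)^\top g(X(t))$ is pathwise continuous in $x=X(0)$. Its second moment is at most $CL^{2t}\|g\|_{\mathcal B}^2v(x)$. Uniform integrability gives $Q^tg\in\mathcal B$ and the norm bound. By the chain rule and Fubini's theorem,
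$$P^tc(y)-P^tc(x)=\int_0^1(y-x)^\top Q^t\nabla c\,(x+s(y-x))\,ds, \tag{1}$$
so $\nabla P^tc=Q^t\nabla c$. Under A3.2 the series of gradients converges locally uniformly and is dominated by $C\sqrt v$. The normal equations are therefore $M\theta^*_\beta=F(\beta)$. ∎

Sample averages estimate $b_k$ with an error of about $\kappa^k/\sqrt T$. The data therefore determine $F$ well on the disc $|z|\le1/\kappa$, and $F$ must be continued from there to $z=\beta$. The following proposition makes this continuation stable. It is proved in Appendix A.

**Proposition 2.2.** *Suppose that A1 and A2 hold.*

*(i) Under A5, Assumption A3.2 holds for every $\rho\in(\rho_0,1)$, and $F$ extends meromorphically to $\mathbb C$.*

*(ii) Under A3.2 and A6, let $f$ be a coordinate of $F$ and let $R\ge2$. There is a real polynomial $q_0(z)=\prod_{j=1}^\nu(1-z/z_j)$, with $|z_j|\ge1/\rho$ and $\nu\le CR^2$, such that $q_0f$ is holomorphic near $\{|z|\le R\}$ and bounded on that disc by $\exp(CR^2\log R)$.*

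The first assertion of (i) is essentially [2, Theorem 2.1].

## 3 Extrapolated Differential LSTD-Learning

### 3.1 The algorithm

The ∇-LSTD algorithm of [1] computes
$$\varphi(t)=\beta A(t)\varphi(t-1)+\nabla\psi(X(t)),\qquad \theta(T)=\widehat M^{-1}\frac1T\sum_{t=1}^T\varphi(t)^\top\nabla c(X(t)), \tag{2}$$
where $\widehat M$ is the sample mean of $\nabla\psi^\top\nabla\psi$. We split $\varphi(t)$ by lag and replace the geometric weights by weights chosen from the data.

For a power series $g=\sum g_kz^k$, let $[g]_n$ be its truncation to degree at most $n$, and put
$$\|g\|_\kappa=\sum|g_k|\kappa^{-k},\qquad \|g\|_1=\sum|g_k|.$$
The norm $\|\cdot\|_\kappa$ is submultiplicative and is at most $\|\cdot\|_1$.

> **Algorithm 1 (extrapolated ∇-LSTD).**
> **Input:** $T$, $\beta$, $\kappa>1$, and a threshold $\omega\in(0,\infty]$. Put $K=\lceil\log T/\log\kappa\rceil$ and $m=\lceil\log T/(\log\log T)^2\rceil$.
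>
> 1. For $0\le t\le T$ and $1\le k\le\min(t,K)$, compute
> $$\varphi_0(t)=\nabla\psi(X(t))\,\mathbf 1\{|\nabla\psi(X(t))|\le\omega\},\qquad\varphi_k(t)=A(t)\varphi_{k-1}(t-1).$$
> 2. Form
> $$\hat b_k=\frac1{T-k+1}\sum_{t=k}^T\varphi_k(t)^\top\nabla c(X(t)),\qquad \widehat F(z)=\sum_{k=0}^K\hat b_kz^k.$$
> 3. For each coordinate $\hat f$ of $\widehat F$, find the least $n\ge0$ for which some real polynomial $q$ satisfies
> $$\deg q\le m,\qquad q(\beta)=1,\qquad\|q\|_1\le e^m, \tag{3}$$
> $$\|q\hat f-[q\hat f]_n\|_\kappa\le2e^{2m}T^{-1/2}. \tag{4}$$
> Choose any such $q$, and set the corresponding coordinate of $\hat b$ to $[q\hat f]_n(\beta)$.
>
> **Output:** $\theta_\beta(T)=\widehat M^{-1}\hat b$.

The pair $q=1$, $n=K$ is always feasible. Step 3 thus consists of $O(\log T)$ linear programs of size $O(\log T)$. Steps 1 and 2 cost $O(\log T)$ times as much as (2), and they do not depend on $\beta$.

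In almost sure statements, $T$ runs through the powers of two. Between doublings one keeps the latest estimate, which changes none of the rates.

**Theorem 3.1.** *Suppose that A1, A2 and A3.2 hold. Run Algorithm 1 with $\omega=\log T$ and any $\kappa>1$ such that $\kappa\ge L$. Then, from every initial state,*
$$\sup_{0\le\beta\le1}|\theta_\beta(T)-\theta^*_\beta|\to0\quad\text{a.s.}$$

**Theorem 3.2.** *Suppose that A1, A2 and A4 hold. Run Algorithm 1 with $\omega=\infty$ and the $\kappa$ of A4. In each case below there is a deterministic sequence $\eta_T\to0$ such that, for all large $T$ and all $x$, with $\mathsf P_x$-probability at least $1-Cv(x)e^{-m}$,*
$$|\theta_\beta(T)-\theta^*_\beta|\le T^{-1/2+\Delta}\qquad\text{for all }\beta\in[0,1].$$

*(i) Under A3.2, $\ \Delta=\dfrac{\log^+(\beta\kappa)}{2\log(\kappa/\rho)}+\eta_T$.*

*(ii) Under A5, $\ \Delta=\eta_T$.*

*(iii) Under A3.2 and A6, $\ \Delta=\dfrac{\log^+(\beta\kappa)+\eta_T}{\log\log T}$.*

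*In particular, each bound holds almost surely for all large $T$.*

### 3.2 Derivation and analysis

The proofs combine a sampling bound, proved in Appendix B, with a deterministic bound for Step 3.

**Lemma 3.3.** *Assume A1. Let $Z(s)=\Phi(X(s),N(s+1),\dots,N(s+k))$ be vector-valued, with $\mathsf E_x|Z(0)|^2\le U^2v(x)$ for all $x$. Then*
$$\mathsf E_x\Big|\frac1n\sum_{s=0}^{n-1}Z(s)-\mathsf E_\pi Z(0)\Big|^2\le\frac{C(k+1)U^2v(x)}n,$$
*where $C$ depends only on $\pi(v)$ and the constants in A1.*

**Lemma 3.4.** *Suppose that $e^m(\kappa-1)\ge1$. Let $f$ be a real power series with $\|f\|_1<\infty$ and $\|\hat f-f\|_\kappa\le e^mT^{-1/2}$. Suppose that, for some $R>1$, a real polynomial $q^*$ satisfies (3) and*
$$|(q^*f)_k|\le e^mR^{-k},\qquad k\ge0. \tag{5}$$
*Then every pair $(n,q)$ selected in Step 3 satisfies*
$$\big|[q\hat f]_n(\beta)-f(\beta)\big|\le\kappa\Big(4(e^3\kappa)^m+\frac{e^m}{R-1}\Big)\,T^{-\frac12+\frac{\log^+(\beta\kappa)}{2\log(\kappa R)}} .$$

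*Proof.* Put $n^*=\lceil\log T/(2\log\kappa R)\rceil$, so that $(\kappa R)^{-n^*}\le T^{-1/2}$. Let $p^*=[q^*f]_{n^*}$. By (5),
$$\|q^*\hat f-p^*\|_\kappa\le e^m\|\hat f-f\|_\kappa+\frac{e^m(\kappa R)^{-n^*}}{\kappa R-1}\le2e^{2m}T^{-1/2}.$$
Since $\deg p^*\le n^*$, the pair $(n^*,q^*)$ satisfies (4). Hence $n\le n^*$.

Write $p=[q\hat f]_n$ and consider the polynomial
$$G=q^*p-qp^*=q\,(q^*\hat f-p^*)-q^*(q\hat f-p).$$
The first expression gives $\deg G\le n^*+m$ and $G(\beta)=p(\beta)-p^*(\beta)$. The second gives $\|G\|_\kappa\le4e^{3m}T^{-1/2}$. With $\bar\kappa=\max(1,\beta\kappa)$, it follows that
$$|p(\beta)-p^*(\beta)|\le4e^{3m}\bar\kappa^{\,n^*+m}T^{-1/2}.$$
Next, $f(\beta)=(q^*f)(\beta)$, so (5) gives
$$|p^*(\beta)-f(\beta)|\le\frac{e^m(\beta/R)^{n^*}}{R-1}\le\frac{e^m}{R-1}\,\bar\kappa^{\,n^*}T^{-1/2}.$$
Add the two bounds, and use $\bar\kappa\le\kappa$ and $\bar\kappa^{\,n^*}\le\kappa\,T^{\log\bar\kappa/(2\log\kappa R)}$. ∎

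The lemma applies to every admissible $R$ at once. This is why the algorithm needs no information about the poles of $F$.

*Proof of Theorem 3.2.* Assumption A3.2 holds in all three cases, by Proposition 2.2(i). Lemma 3.3 and A4 give
$$\mathsf E_x|\hat b_k-b_k|^2\le C(k+1)\kappa^{2k}v(x)/T,\qquad k\le K.$$
Also $\sum_{k>K}|b_k|\kappa^{-k}\le C/T$. By Minkowski's inequality, every coordinate satisfies
$$\mathsf E_x\|\hat f-f\|_\kappa^2\le C(\log T)^3v(x)/T .$$
Lemma 3.3 also gives $\mathsf E_x|\widehat M-M|^2\le Cv(x)/T$. By Markov's inequality, outside an event of probability $Cv(x)e^{-m}$,
$$\|\hat f-f\|_\kappa\le e^mT^{-1/2}\ \text{ for every coordinate},\qquad|\widehat M-M|\le e^mT^{-1/2}. \tag{6}$$
This event does not depend on $\beta$, and the failure probabilities are summable along $T=2^j$.

We now construct $q^*$. If $q_0=\prod_{j\le\nu}(1-z/z_j)$ with $|z_j|\ge1/\rho$, then $\|q_0\|_1\le2^\nu$ and $|q_0(\beta)|\ge(1-\rho)^\nu$ on $[0,1]$. Take $q^*=q_0/q_0(\beta)$. By Cauchy's estimate, (3) and (5) hold for large $T$, uniformly in $\beta$, provided that $q_0$ is real, $q_0f$ is holomorphic near $\{|z|\le R\}$, and
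$$\nu=o(m),\qquad\log^+\max_{|z|=R}|q_0f|=o(m). \tag{7}$$

In case (i), conditions (3) and (5) hold directly with $q^*=1$ and $R=1/\rho$.

In case (ii), fix any $R\ge2$ and let the $z_j$ be the poles of $f$ in $|z|\le R$, with multiplicity. They are finite in number, symmetric under conjugation, and of modulus at least $1/\rho$. Thus (7) holds.

In case (iii), take $R=\sqrt m/\log m$. Then $R^2\log R=o(m)$, so Proposition 2.2(ii) gives (7). Here $2\log(\kappa R)=(1+o(1))\log\log T$.

In each case the prefactor in Lemma 3.4 is $e^{O(m)}=T^{O(1/(\log\log T)^2)}$. Combine the lemma with (6) and the identity
$$\theta_\beta(T)-\theta^*_\beta=\widehat M^{-1}(\hat b-F(\beta))+(\widehat M^{-1}-M^{-1})F(\beta). \tag{8}$$
This proves (i) and (iii). In case (ii) it gives $\Delta\le\log\kappa/(2\log\kappa R)+o(1)$ for every fixed $R$, on the same event (6). Letting $R$ increase slowly enough proves (ii). ∎

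*Proof of Theorem 3.1.* Define $F^\circ$ as $F$, with $\nabla\psi$ replaced by $\nabla\psi\,\mathbf 1\{|\nabla\psi|\le\log T\}$. By A3.2, its coefficients are bounded by $C\rho^k$ uniformly in $T$, and
$$\sup_\beta|F^\circ(\beta)-F(\beta)|\le C\pi\big(v\,\mathbf 1\{|\nabla\psi|>\log T\}\big)\to0 .$$
Lemma 3.3 applies to $\hat b_k$ with $U=CL^k\log T$. So the first bound in (6), with $F^\circ$ in place of $F$, fails with probability at most $Cv(x)(\log T)^5e^{-2m}$. This is summable along $T=2^j$.

Apply Lemma 3.4 with $q^*=1$ and $R=1/\rho$. Since $\log\kappa<\log(\kappa/\rho)$, it gives $\sup_\beta|\hat b-F^\circ(\beta)|\to0$ a.s. Under A1 the chain is positive Harris recurrent, so $\widehat M\to M$ a.s. from every initial state [13, Chapter 17]. Identity (8) completes the proof. ∎

### 3.3 Optimality

Fix $\rho\in(0,1)$, $\kappa>1$ and $\beta\le1$ with $\beta\kappa>1$. Let $\mathcal G$ be the class of models satisfying A1, A2, A3.2 and A4 with these $\rho,\kappa$ and a common constant $B$. We also require $B$ to bound $\ell$, $d$, $L$, $\pi(v)$, $|M^{-1}|$, $(1-\rho_0)^{-1}$, the prefactor in A1, and the $v$-norms of $c^2,|\nabla c|^2,|\nabla\psi|^2$. Let $\mathcal H\subset\mathcal G$ consist of the models that also satisfy A6, with integral at most $B$.

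An estimator may use $c$, $\psi$, these constants, and the observations $X(0),\dots,X(T)$, $A(1),\dots,A(T)$ of the stationary chain. For a class $\mathcal C$, let $\mathcal E_T(\mathcal C)$ be the infimum of all $\varepsilon$ for which some estimator satisfies $\mathsf P_\pi(|\hat\theta-\theta^*_\beta|>\varepsilon)\le1/4$ throughout $\mathcal C$.

**Theorem 3.5.** *If $B$ is large enough in terms of $\kappa$ and $\rho$, then*
$$\mathcal E_T(\mathcal G)=T^{-\frac12+\frac{\log\beta\kappa}{2\log(\kappa/\rho)}+o(1)},\qquad\mathcal E_T(\mathcal H)=T^{-\frac12+\frac{\log\beta\kappa+o(1)}{\log\log T}} .$$
*Algorithm 1 attains both rates. The first is unchanged if A3.1 is imposed as well.*

The proof is in Appendix C. In particular, the hypotheses of [1] do not allow any algorithm to have a uniform error of order $T^{-1/2}$.

## 4 Differential LSTD-Learning Without Jacobians

The Jacobians cannot be discarded under A1–A3 alone. Take $a(x,N)=sN\sin x$, where $N$ is Bernoulli$(1/2)$ and $s\in[0,1]$, and let $c=\psi=\sin$. (Here and below, bounded components of the disturbance are clipped to their range inside $a$, so that A2 holds.) Assumptions A1–A3 hold with $v\equiv1$. The stationary trajectory is identically zero for every $s$, yet $\theta^*_\beta=1/(1-\beta s/2)$.

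When $\pi$ has a density, local regression can replace the Jacobians. The method belongs to average derivative estimation [14]. Derivatives of value functions are estimated in [15] under Hölder smoothness. Here the density needs no regularity, and $\beta=1$ is allowed.

> **Algorithm 2 (Jacobian-free ∇-LSTD).**
> **Input:** $T$ and $\beta$. Put $\delta=1/\log T$ and $K=\lceil\log^2T\rceil$.
>
> 1. For $0\le t\le T-K$, compute $Y(t)=\sum_{k=0}^K\beta^kc(X(t+k))$. Let $\hat\pi$ be the empirical law of $X(0),\dots,X(T-K)$.
> 2. Consider the half-open cubes $D$ of the grid $\delta\mathbb Z^\ell$ that lie in $\{|x|\le1/\delta\}$. Retain $D$ if $\hat\pi(D)\ge\delta^{\ell+1}$ and the sample covariance of the states in $D$ is at least $\delta^2I/24$.
> 3. On each retained cube, let $\hat s_D$ be the slope of the least-squares affine fit of $Y(t)$ to $X(t)$.
>
> **Output:** $\widehat M^{-1}\sum_{D\text{ retained}}\hat\pi(\mathbf 1_D\nabla\psi)^\top\hat s_D$.

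**Theorem 4.1.** *Assume A1 and fix $\beta\in[0,1]$. Suppose that $\pi$ has a Lebesgue density and that $h_\beta$ is locally Lipschitz. Let $\Lambda(x)$ be the Lipschitz constant of $h_\beta$ on the unit ball about $x$, and suppose that $\pi(\Lambda^2)<\infty$. Then Algorithm 2 converges almost surely to $\theta^*_\beta$ from every initial state. Neither $a$ nor $c$ need be differentiable.*

By Lemma 2.1, the condition on $h_\beta$ follows from A2 and A3.2 whenever $v(y)\le Cv(x)$ for $|x-y|\le1$. This covers polynomial and exponential weights.

*Proof.* Call a quantity *moderate* if it is bounded by a fixed power of $\log T$. The algorithm uses a moderate number of sample means. They are the means of $\mathbf 1_D(X)$ multiplied by $1$, $X$, $XX^\top$, $\nabla\psi(X)$, $Y$ or $XY$. Lemma 3.3 applies to each, with $k$ and $U$ moderate. By Markov's inequality and Borel–Cantelli, almost surely they are all eventually within $T^{-1/4}$ of their stationary means, which are moderate. We work on this event.

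By A1, $\mathsf E_xY(0)$ equals $h_\beta(x)$ plus a moderate constant plus $O(\rho_0^Kv(x))$. Eventually $\rho_0^K\le1/T$, and the constant does not affect slopes. Let
$$s_D=\mathrm{Cov}_D(X)^{-1}\,\mathrm{Cov}_D(X,h_\beta(X)),$$
where covariances are taken under $\pi(\cdot\mid D)$. On retained cubes, the reciprocal mass and the inverse covariance are moderate. Hence, uniformly over these cubes and for large $T$,
$$\mathrm{Cov}_D(X)\succeq\delta^2I/48,\qquad|\hat s_D-s_D|\le T^{-1/5}.$$
The sum in the output therefore equals $\pi(\nabla\psi^\top s_T)+o(1)$, where $s_T=s_D$ on retained cubes and $s_T=0$ elsewhere.

Least squares reproduces affine functions. So, for any affine $l$ and any retained cube $D$,
$$|s_D-\nabla l|\le C\delta^{-1}\sup_D|h_\beta-l|. \tag{9}$$
Taking $l$ constant gives $|s_T|\le C\Lambda$.

By the theorems of Lebesgue and Rademacher, $\pi$-a.e. $x$ is a Lebesgue point of the density at which the density is positive and $h_\beta$ is differentiable. For the cube $D$ containing such an $x$, the ratio $\pi(D)/\delta^\ell$ has a positive limit and $\mathrm{Cov}_D(X)/\delta^2\to I/12$. This cube is therefore eventually retained. Taking for $l$ the first-order Taylor polynomial at $x$, inequality (9) gives $s_T(x)\to\nabla h_\beta(x)$.

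Dominated convergence now yields $\pi(\nabla\psi^\top s_T)\to\pi(\nabla\psi^\top\nabla h_\beta)=M\theta^*_\beta$. Finally, $\widehat M\to M$ a.s. ∎

## 5 A Scalar Example

Consider
$$X(t+1)=L\,E(t+1)\sin X(t)+W(t+1),\qquad c(x)=\psi(x)=x,\qquad\beta=1 .$$
The $E(t)$ are Bernoulli$(r)$ with $0<r\le1/2$, the $W(t)$ are standard normal, and all are independent.

Let $v=1+x^4$. The kernel dominates $(1-r)\mathcal N(0,1)$ and $Pv$ is bounded, so A1 holds. Assumptions A2, A4 and A5 are immediate. Assumption A6 holds with integral at most $2e^{L^2}$, because $\pi\ge\frac12\mathcal N(0,1)$. Thus Algorithm 1 has error $T^{-1/2+O(1/\log\log T)}$ for all $L$ and $r$.

**Proposition 5.1.** *Let $L>4$ and $\alpha=\log(L/2-1)/\log(5/r)$. For any initialization, the ∇-LSTD estimates (2) satisfy*
$$\limsup_{T\to\infty}\frac{\log|\theta(T)-\theta_1^*|}{\log T}\ge\alpha-1\quad\text{a.s.},$$
*where $T$ runs through all positive integers.*

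*Proof.* Here $\widehat M=1$ and $\varphi(t)=LE(t)\cos(X(t-1))\,\varphi(t-1)+1$. For any $y$ we have $\mathsf E\cos^2(y+W)\ge(1-e^{-2})/2$. This implies $\mathsf P(|\cos(y+W)|\ge1/2)\ge1/5$.

Consider the event that $E(s)=0$ and that, for $1\le i\le n$, both $|\cos X(s+i-1)|\ge1/2$ and $E(s+i)=1$. Given the history before time $s$, it has probability at least $\frac12(r/5)^n$. On this event $\varphi(s)=1$, and induction gives $|\varphi(s+n)|\ge(L/2-1)^n$.

Fix $\epsilon\in(0,1)$. Divide $[2^j,2^{j+1})$ into blocks of length $n+1$, where $n=\lfloor(1-\epsilon)\log 2^j/\log(5/r)\rfloor$. The probability that the event occurs in no block is at most $\exp(-2^{\epsilon j}/(Cj))$, which is summable. Hence $\limsup\log|\varphi(T)|/\log T\ge\alpha$ a.s.

Finally, $\varphi(T)=T\theta(T)-(T-1)\theta(T-1)$. A bound $|\theta(T)-\theta_1^*|=O(T^{\alpha'-1})$ with $0<\alpha'<\alpha$ would force $\varphi(T)=O(T^{\alpha'})$, a contradiction. ∎

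For $r=1/2$ and $L=24$ we have $\alpha>1$, so the ∇-LSTD estimates are almost surely unbounded.

For $r=1/(2L)$, Assumption A3.1 also holds. Indeed, $|S(t)|\le L^t\prod_{s\le t}E(s)$ and $|X(t)|\le L+|W(t)|$ for $t\ge1$, so the $t$-th term in A3.1 is at most $C(rL)^t=C2^{-t}$. Yet $\alpha\to1$ as $L\to\infty$. For every $\epsilon>0$ there is therefore a model satisfying all hypotheses of [1] on which the error of ∇-LSTD is not $O(T^{-\epsilon})$, while that of Algorithm 1 is $T^{-1/2+o(1)}$.

## 6 Conclusions

Learning the gradient of a value function does not require contraction of the dynamics. Under A5 or A6, exponential growth of the sensitivities costs only a subpolynomial factor in the error. Under A6, that factor is determined to first order in its logarithm.

Several questions remain. The tuning of Algorithm 1 is asymptotic, and we have not tested it at practical sample sizes. The lower bounds use discrete invariant measures, so they do not decide whether the $o(1)$ in Theorem 3.2(ii) is needed under A5. Theorem 4.1 gives consistency but no rate.

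## Appendix A. Proof of Proposition 2.2

**Part (i).** We first show that $Q^{2t_0}$ is compact on $\mathcal B$, following the classical argument for products of strong Feller kernels [16, Chapter 1]. Let $g_n$ lie in the unit ball of $\mathcal B$. After passing to a subsequence, $g_n/\sqrt v$ converges weak-* in $L^\infty(dy)$.

For each $x$, the value $Q^{t_0}g(x)$ is the integral of $g$ against a matrix function bounded by $L^{t_0}\xi(x,\cdot)$, and $\xi(x,\cdot)\sqrt v$ is integrable. Hence $u_n=Q^{t_0}g_n$ converges pointwise. Put $e_n=\sup_{i,j\ge n}|u_i-u_j|$. Then $e_n\le C\sqrt v$, $e_n\downarrow0$, and
$$|Q^{2t_0}(g_i-g_j)|\le L^{t_0}P^{t_0}e_n,\qquad i,j\ge n.$$

By Scheffé's lemma, $P^{t_0}\min(e_n,s)$ is continuous for each $s>0$. It differs from $P^{t_0}e_n$ by at most $P^{t_0}e_n^2/s\le Cv/s$. So $P^{t_0}e_n$ is continuous, and by Dini's theorem it tends to zero uniformly on compact sets. Moreover,
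$$P^{t_0}e_n/\sqrt v\le C(P^{t_0}v/v)^{1/2}\le C(Pv/v)^{1/2},$$
which vanishes at infinity. Thus $Q^{2t_0}g_n$ is Cauchy in $\mathcal B$, and compactness follows.

By Riesz–Schauder theory, $g(z)=(I-zQ)^{-1}\nabla c$ is a meromorphic $\mathcal B$-valued function on $\mathbb C$. Hence $F(z)=\pi(\nabla\psi^\top g(z))$ is meromorphic.

By (1), the line integral of $g(z)$ along the segment from $x$ to $y$ equals $\sum_tz^t(P^tc(y)-P^tc(x))$ for small $z$. By A1 this series is holomorphic in $|z|<1/\rho_0$. At a pole of $g$ in that disc, the leading Laurent coefficient would be a continuous vector field with zero integral along every segment, so it would vanish. There is therefore no such pole, and Cauchy's estimate gives A3.2 for every $\rho\in(\rho_0,1)$.

**Part (ii).** On $L^2(\pi;\mathbb C^\ell)$, the operator $Q$ has kernel
$$\zeta(x,y)\,\mathsf E_\pi[A(1)^\top\mid X(0)=x,\,X(1)=y].$$
It is therefore Hilbert–Schmidt, with squared Hilbert–Schmidt norm at most $s^2=\ell L^2\iint\zeta^2\,d\pi\,d\pi$.

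We use Carleman's theorem [17, Section XI.6]. The regularized determinant $D(z)=\det_2(I-zQ)$ is entire, has $D(0)=1$, and vanishes exactly where $I-zQ$ is not invertible. It satisfies
$$|D(z)|\le e^{s^2|z|^2/2},\qquad\|D(z)(I-zQ)^{-1}\|\le e^{(1+s^2|z|^2)/2}\quad\text{when }D(z)\ne0.$$
So $f$ is meromorphic, $Df$ is entire, and $|Df|\le Ce^{s^2|z|^2/2}$.

Let $z_1,\dots,z_\nu$ be the poles of $f$ in $|z|\le2R$, with multiplicity. They are symmetric under conjugation, and $|z_j|\ge1/\rho$ by Lemma 2.1. They are zeros of $D$ of at least the same order, so Jensen's formula on $|z|=4R$ gives $\nu\le8s^2R^2/\log2$.

On the circle $|z|=2R$,
$$\log^+|q_0f|\le\nu\log(1+2R)+\log^+|Df|+\log^-|D| .$$
The mean of $\log|D|$ over this circle is at least $\log|D(0)|=0$. So the mean of $\log^-|D|$ is at most that of $\log^+|D|$, which is at most $2s^2R^2$. The mean of $\log^+|q_0f|$ is therefore at most $CR^2\log R$.

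This function is subharmonic, and the Poisson kernel of the disc of radius $2R$ is at most $3$ at points with $|z|\le R$. The stated bound follows. ∎

## Appendix B. Proof of Lemma 3.3

Let $\widetilde Z(s)=Z(s)-\mathsf E_\pi Z(0)$ and $g(x)=\mathsf E_x\widetilde Z(0)$. Then $\pi(g)=0$, $|g|\le CU\sqrt v$, and $\mathsf E_x|\widetilde Z(s)|^2\le CU^2v(x)$ for all $s$.

The measure $\mu=|P^j(x,\cdot)-\pi|$ satisfies $\mu(1)\le2$ and, by A1, $\mu(v)\le C\rho_0^jv(x)$. Cauchy–Schwarz gives $|P^jg|\le CU\rho_0^{j/2}\sqrt v$. Conditioning on the history up to time $s+k$, we obtain for $j\ge0$,
$$\big|\mathsf E_x[\widetilde Z(s)^\top\widetilde Z(s+k+j)]\big|=\big|\mathsf E_x[\widetilde Z(s)^\top P^jg(X(s+k))]\big|\le CU^2\rho_0^{j/2}v(x).$$
At lags below $k$, Cauchy–Schwarz gives the bound $CU^2v(x)$. Summing over all pairs of times proves the lemma. ∎

## Appendix C. Proof of Theorem 3.5

The constants in the proofs of Theorem 3.2(i) and (iii) depend only on $B$, $\kappa$ and $\rho$. Integrating over $x\sim\pi$ gives the upper bounds.

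For the lower bounds we use Le Cam's method [18, Chapter 2]. Suppose that two models, or two mixtures of models, have targets $\theta'$ and $\theta''$, and that their data laws are at total variation distance less than $1/2$. Then $\mathcal E_T\ge|\theta'-\theta''|/2$. All models below have $\ell=d=1$, $v\equiv1$ and $M=1$.

### C.1 The class $\mathcal G$

Put $r=\rho^2/\kappa^2$ and $L=\kappa^2/\rho>1$, so that $rL=\rho$ and $rL^2=\kappa^2$. Let $H=\lceil\log(4T)/\log(1/r)\rceil$.

Choose $C^1$ maps $G_0,G_1$ of $\mathbb R$ with $|G_j'|\le L$, and with $G_j(i)=i+1$ at every integer $i$. Require $G_j'(i)=L$ at all integers, except that $G_1'(H)=0$. Model $j$ has $a(x,N)=NG_j(x)$, where $N$ is Bernoulli$(r)$. Let $c=\psi$ be smooth and 1-periodic, with $c'(0)=1$ and $|c'|\le1$.

Both chains jump to $0$ with probability $1-r$ at each step. So A1 holds with $\rho_0=r$, and $\pi(i)=(1-r)r^i$ for $i\ge0$. Also $\mathsf E_x|S(k)|\le\rho^k$ and $\mathsf E_x|S(k)|^2\le\kappa^{2k}$. Hence A3.1, A3.2 and A4 hold.

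In model $j$,
$$b_k=r^k\sum_{i\ge0}\pi(i)\prod_{n=i}^{i+k-1}G_j'(n).$$
Each term is at least as large for $j=0$ as for $j=1$. The term with $i=0$ and $k=H+1$ shows that the targets differ by at least $(1-r)(\beta\rho)^{H+1}$.

With a common initial state and common disturbances, the data coincide unless $X(t)=H$ for some $t<T$. This has probability at most $Tr^H\le1/4$. Therefore
$$\mathcal E_T(\mathcal G)\ge C^{-1}\,T^{\log(\beta\rho)/(2\log(\kappa/\rho))},$$
which is the claimed exponent.

### C.2 The class $\mathcal H$

We construct models in which only one coefficient of $F$ is nonzero, and this coefficient is hidden in products of $H$ consecutive Jacobians.

*The models.* Let $H$ be the largest odd integer with $(4H)^H\le T$, so that $H=(1+o(1))\log T/\log\log T$. Let $J$ be a large multiple of $2^{H-1}$. The *sites* are the integers $0,\dots,4J-1$. Each site $i$ carries signs $\sigma_0(i),\dots,\sigma_H(i)$:

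- The pair $(\sigma_0,\sigma_H)$ is 4-periodic on $\mathbb Z$ and takes each of its four values once per period.
- The *hidden* signs are $(\sigma_1,\dots,\sigma_{H-1})(i)=\lambda(\lfloor i/4\rfloor)$, where $\lambda$ takes each value in $\{\pm1\}^{H-1}$ equally often.

At a uniformly random site, the $H+1$ signs are independent and uniform. For $\tau\in[0,1]$, define
$$\Gamma(i,i')=\tau\,\mathrm{maj}\big(\sigma_0(i)\sigma_1(i'),\,\dots,\,\sigma_{H-1}(i)\sigma_H(i')\big),$$
where $\mathrm{maj}$ is the sign of the sum. This function is odd, so its multilinear expansion has only terms of odd degree. Each linear coefficient equals
$$\mu=2^{-(H-1)}\binom{H-1}{(H-1)/2}\in\big[(2H)^{-1/2},\,H^{-1/2}\big].$$

Let $L=\sqrt2\,\kappa$. Fix a smooth odd function $u$, supported in $(-\frac12,\frac12)$, with $u'(0)=1$, $|u'|\le1$ and $|u|\le1/(4L)$. Put
$$\psi(x)=\sum_{i\in\mathbb Z}\sigma_0(i)u(x-i),\qquad c(x)=\sum_{i\in\mathbb Z}\sigma_H(i)u(x-i).$$
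These functions do not depend on $\lambda$ or $\tau$.

The disturbance consists of a uniform site $I$ and variables $E_i$ indexed by the sites. A fair coin is tossed independently of $I$. On tails, all $E_i$ are $0$. On heads, $E_i=\pm1$ with conditional mean $\Gamma(i,I)$. The dynamics are
$$a(x,N)=I+L\sum_iE_i\,u(x-i).$$

From the first tail onward, the states are independent uniform sites. So $\pi$ is uniform on the sites, A1 holds with $\rho_0=1/2$, and A6 holds with $\zeta\equiv1$. Also $\mathsf E_x|S(k)|^2\le(L^2/2)^k=\kappa^{2k}$, which gives A4.

*The target.* Averaging over a uniform $i'$ gives
$$\mathsf E[\Gamma(i,i')\sigma_k(i')]=\tau\mu\,\sigma_{k-1}(i)\quad(1\le k\le H),\qquad\mathsf E[\Gamma(i,i')\sigma_0(i')]=0 .$$
Put $u_0=u$ and $u_k=u_{k-1}\circ(Lu)$. These functions are odd, so $u_{k-1}(LE_iu)=E_iu_k$. By induction,
$$P^kc(x)=(\tau\mu/2)^k\sum_{\text{sites }i}\sigma_{H-k}(i)\,u_k(x-i),\qquad1\le k\le H,$$
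and $P^kc=0$ for $k>H$.

Since $|u_k'|\le L^k$, Assumption A3.2 holds once $\mu L/2\le\rho$, which is true for large $T$. Since $u_k'(0)=L^k$, we have $b_k=0$ for $k\ne H$. Therefore
$$\theta^*_\beta=(\beta\tau\mu L/2)^H=(\beta\kappa)^H\delta,\qquad\text{where }\delta=(\tau\mu/\sqrt2)^H .$$
As $(\mu/\sqrt2)^H\ge(4H)^{-H/2}\ge T^{-1/2}$, we can choose $\tau$ so that $\delta=1/(2\sqrt T)$. We compare this $\tau$, mixed over a uniformly random admissible $\lambda$, with the null model $\tau=0$, whose target is $0$.

*The data.* The stationary states are i.i.d. uniform sites. The Jacobians are $A(t)=L\varepsilon_t$ with $\varepsilon_t\in\{0,\pm1\}$. Under the null, the $\varepsilon_t$ are i.i.d., symmetric and independent of the states, with $\mathsf E\varepsilon_t^2=1/2$. For fixed $\lambda$, the likelihood ratio is
$$\prod_{t=1}^T\big(1+\varepsilon_t\,\Gamma(X(t-1),X(t))\big). \tag{10}$$

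Let $J\to\infty$ with $T$ fixed. The indices $\lfloor X(t)/4\rfloor$ are distinct with probability tending to one. Their hidden signs are then drawn without replacement from a balanced population of size $J$. So, at an arbitrarily small cost in total variation, we may take all hidden signs at times $0,\dots,T$ to be independent, uniform, and independent of the states. The likelihood ratio $\mathcal L$ is then the average of (10) over these signs.

Expand (10), using the multilinear expansion of $\mathrm{maj}$. A term is specified by sets $V_1,\dots,V_T\subset\{0,\dots,H-1\}$. An empty $V_t$ selects the summand $1$. Otherwise $|V_t|$ is odd, and the factor at time $t$ is a multiple of
$$\varepsilon_t\prod_{k\in V_t}\sigma_k(X(t-1))\,\sigma_{k+1}(X(t)).$$
Set $V_0=V_{T+1}=\emptyset$. A term survives the averaging only if each hidden sign occurs an even number of times, that is,
$$k\in V_{t+1}\iff k-1\in V_t\qquad(1\le k\le H-1,\ 0\le t\le T).$$
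This implies $|V_{t+1}|\le|V_t|+1$. The sizes start at zero and cannot equal two, so every $V_t$ has at most one element.

The surviving terms therefore correspond to families of disjoint blocks $\{s+1,\dots,s+H\}\subset\{1,\dots,T\}$, on which $V_{s+k}=\{k-1\}$. Each block contributes the factor
$$(\tau\mu)^H\,\sigma_0(X(s))\,\varepsilon_{s+1}\cdots\varepsilon_{s+H}\,\sigma_H(X(s+H)).$$

Distinct families cover distinct sets of times, so their terms are orthogonal under the null. A family of $n$ blocks has second moment $\delta^{2n}$, and it is determined by its starting points. Hence
$$\mathsf E\,\mathcal L^2\le(1+\delta^2)^T\le e^{1/4}.$$
The total variation distance from the null is thus at most $\frac12(e^{1/4}-1)^{1/2}<0.3$. For large $J$, the distance of the original mixture from the null is below $1/2$. We conclude that
$$\mathcal E_T(\mathcal H)\ge\frac{(\beta\kappa)^H}{4\sqrt T}=T^{-\frac12+\frac{\log\beta\kappa+o(1)}{\log\log T}}.\qquad∎$$
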